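# Missed Spikes and the Limits of Synchrony in Refractory Neuron Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fraction of spikes that lack a partner within a lag $\delta$ when two identical deterministic neurons with refractory period $a$ receive stationary Gaussian inputs of correlation strength $r$. For smooth inputs with decaying correlations, threshold neurons with a dead time miss a fraction $O(\sqrt{1-r})$. We find that for $\delta<a/3$ no fixed spike rule improves this exponent. Rules tuned to $r$ can do better, but for $\delta<a/3$ they still miss at least $(1-r)/720$. For band-limited inputs with positive spectral density at low frequencies, and rates of at least $1/(2a)$, the smallest fraction has exact order $(1-r)^k$ when $\frac{k-1}{2k-1}<\delta/a<\frac{k}{2k+1}$. The optimal exponent thus jumps at $\delta/a=\frac13,\frac25,\frac37,\dots$

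---

Cortical neurons can repeat their spike times closely when a fluctuating current is repeated [1]. Tchumatchenko, Malyshev, Geisel, Volgushev and Wolf [2] analyzed this regime for neurons that fire at the upward threshold crossings of a Gaussian potential. As the input correlation $r$ tends to 1, their cross correlation peak takes a universal shape, of width proportional to $\sqrt{1-r}$, and contracts onto the Dirac peak of the autocorrelation. In the limit every spike has a partner in the other train. How fast can the fraction of spikes without a partner vanish, and could another mechanism outperform threshold crossing? Related work treats unequal thresholds [3], strongly correlated integrate-and-fire pairs [4] and the variance of crossing counts [5]. Each of these studies fixes the spike mechanism in advance, and we know of no earlier bound on this fraction that covers all mechanisms.

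Here we show that the limits are topological. We consider deterministic, time-invariant spike rules with refractory period $a$ and a coincidence window $\pm\delta$, and obtain: 1) optimality of the threshold exponent $1/2$ among fixed rules, for decaying input correlations and $\delta<a/3$; 2) a lower bound linear in $1-r$ for every rule and every Gaussian input, again for $\delta<a/3$; 3) a lower bound of order $(1-r)^k$ for band-limited inputs, rates bounded below and $\delta/a<k/(2k+1)$; 4) rules tuned to $r$ that attain this order for $\delta/a>(k-1)/(2k-1)$, if the input has power at all low frequencies.

Several ingredients come from other fields. Joining independent Gaussian inputs by small rotations is the method of Kindler, Kirshner and O'Donnell [6], and our two-dimensional version is a filling argument in the spirit of Gromov [7]. The ratios $k/(2k+1)$ are the scales at which the Vietoris–Rips complex of a circle changes its homotopy type, as found by Adamaszek and Adams [8]. Their relation to Borsuk–Ulam theorems and to odd trigonometric polynomials is developed in [9–11]. Our contribution is to turn these qualitative obstructions into sharp probabilities for aperiodic spike trains.

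***Framework–*** The input $V(t)$ is a centered stationary Gaussian process with continuous paths, unit variance and correlation function $c(\tau)=\int e^{i\omega\tau}\,d\mu(\omega)$. For $0\le r<1$, an *$r$-pair* $(X,Y)$ consists of two jointly Gaussian copies of $V$ with
$$\mathbb E\,X(t)Y(t+\tau)=r\,c(\tau).$$
This is the common input model of [2]. We write $r=\cos\theta$ with $0<\theta\le\pi/2$, and $(U_sX)(t)=X(t+s)$.

A *spike rule* is a measurable map from input paths to sets of spike times, defined on a shift-invariant set of full probability. It commutes with time shifts, has a rate $\nu>0$, and keeps distinct spikes at least $a$ apart. It may be nonlinear, noncausal and of unlimited memory.

Apply one rule to both members of an $r$-pair and fix $0<\delta<a/2$. A spike then has at most one *partner*, meaning a spike of the other train at distance at most $\delta$. Spikes without a partner are *missed*. In each train they occur at rate $\nu m(r)$, where
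$$m(r)=1-\int_{[-\delta,\delta]}\nu_{cond}(\tau)\,d\tau \tag{1}$$
and $\nu_{cond}$ is the conditional firing rate of [2], read as a measure. Thus $m$ is the area missing from the correlation peak.

Some refractoriness is needed, since very dense firing would supply a partner for every spike. The model of [2] has no absolute refractory period, so we add a dead time. The *threshold rule* fires at each upcrossing of a level $\psi_0$ that follows no other upcrossing by less than $a$.

In all proofs we choose the time unit so that $a=1$. We write $\|y\|$ for the distance from $y$ to the nearest integer.

***Model spike statistics–*** We first encode a spike train by a phase. Let $\kappa$ be the indicator of $[-\frac12,\frac12)$ convolved with a smooth probability density supported in $[-\frac12,\frac12]$. Then $\sum_T\kappa(t-T)\le1$ for any set of times $T$ that are at least 1 apart. Put $H(t)=\int_{-\infty}^t\kappa$. Summing over the spikes evoked by $X$, define
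$$\varphi_X(t)=\sum_{T>0}H(t-T)-\sum_{T\le0}\bigl(1-H(t-T)\bigr).$$
This smoothed spike count satisfies
$$0\le\dot\varphi_X\le1,\qquad \mathbb E\dot\varphi_X=\nu,\qquad \varphi_{U_sX}(t)\equiv\varphi_X(t+s)\pmod 1 .$$
Each of its higher derivatives is bounded by a constant.

**Lemma 1.** *For an $r$-pair and an interval $I$ of length $\ell\ge0$,*
$$\mathbb P\bigl(\|\varphi_Y(t)-\varphi_X(t)\|>\delta\text{ for some }t\in I\bigr)\le2(\ell+2)\,\nu m(r).$$

*Proof.* Suppose neither train has a missed spike in $[t-1,t+1]$. List the partner pairs $(T_i,T_i')$ with a member in that interval. Since $2\delta<1$, partnership preserves order. Hence for each $s\in[0,1]$ the times $T_i^s=(1-s)T_i+sT_i'$ are at least 1 apart. Modulo 1, the difference $\varphi_Y(t)-\varphi_X(t)$ equals
$$\sum_i\bigl[H(t-T_i')-H(t-T_i)\bigr]=-\int_0^1\sum_i(T_i'-T_i)\,\kappa(t-T_i^s)\,ds ,$$
which has modulus at most $\delta$. The expected number of missed spikes of both trains within distance 1 of $I$ is $2(\ell+2)\nu m$. ∎

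Let $A(X,Y)\in[-\frac12,\frac12)$ represent $\varphi_Y(0)-\varphi_X(0)$ modulo 1. Call the pair *good* if $|A|\le\delta$. By Lemma 1, an $r$-pair fails to be good with probability at most
$$p=4\nu m(r).$$
If $\delta<1/3$ and all three pairs among $X,Y,Z$ are good, then
$$A(X,Y)+A(Y,Z)=A(X,Z), \tag{2}$$
because the two sides differ by an integer of modulus at most $3\delta$.

For $t>0$ we count phase slips by the integer
$$\Delta_t(X,Y)=[\varphi_Y-\varphi_X]_0^t-A(U_tX,U_tY)+A(X,Y).$$
It has modulus at most $t+1$. By continuity it vanishes if $\|\varphi_Y-\varphi_X\|\le\delta$ throughout $[0,t]$. For an $r$-pair, therefore,
$$\mathbb E|\Delta_t|\le2(t+1)(t+2)\,\nu m(r). \tag{3}$$

Finally we link an input to an independent one. Let
$$N=\Bigl\lceil\frac{\pi}{2\theta}\Bigr\rceil\le\frac\pi\theta\le\frac{\pi}{\sqrt{2(1-r)}}. \tag{4}$$
There are unit vectors $e_0,\dots,e_N\in\mathbb R^3$ with $e_0=(1,0,0)$, $e_N=(0,1,0)$ and $e_{i-1}\cdot e_i=r$. For $N\ge2$, take $N-2$ steps along the great circle and cover the remaining distance, at most $2\theta$, by two sides of an isosceles spherical triangle. For independent copies $X,W_1,W_2$ of $V$, the *chain*
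$$X_i=e_i\cdot(X,W_1,W_2)$$
leads from $X$ to $W_1$ through $N$ consecutive $r$-pairs.

***Fixed spike rules–*** When the rule does not change with $r$, threshold crossing has the best possible exponent.

**Theorem 1.** *Assume $c(\tau)\to0$ as $\tau\to\infty$.*

*(i) If $\delta<a/3$, every spike rule satisfies*
$$\int_0^1\frac{m(r)}{(1-r)^{3/2}}\,dr=\infty .$$
*In particular, $m(r)$ is not $O((1-r)^\gamma)$ for any $\gamma>1/2$.*

*(ii) If $c$ is infinitely differentiable, the threshold rule has $m(r)=O(\sqrt{1-r})$ for every $\delta<a/2$ and every level $\psi_0$.*

Both parts apply to the function $c(\tau)=1/\cosh(\tau/\tau_s)$ used in [2].

*Proof of (i).* Suppose the integral is finite. Then $\int_0^{\pi/2}m(\cos\theta)\,\theta^{-2}d\theta<\infty$. Splitting the range into dyadic intervals and using Fubini's theorem, we find $\theta_0\in(\pi/4,\pi/2)$ with
$$\sum_{j\ge0}2^jm_j<\infty,\qquad m_j=m(\cos(2^{-j}\theta_0)).$$
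The chain for $r=\cos\theta_0$ has two steps. Divide each of its two great circle arcs into $2^j$ equal parts. This gives $2^{j+1}$ consecutive pairs from $X$ to $W_1$, each of correlation $\cos(2^{-j}\theta_0)$. Let $J_j$ be the sum of $A$ over these pairs.

The two sides of Eq. (2) never differ by more than 1, so
$$\mathbb E|J_{j+1}-J_j|\le2^{j+1}\cdot4\nu\,(m_j+2m_{j+1}).$$
Hence $J_j$ converges in $L^1$ to a function $J$ of $(X,W_1,W_2)$.

Now sum $\Delta_t$ over the same pairs. By Eq. (3), this sum has $L^1$ norm $O(2^jm_j)$, which tends to zero. For each $t>0$ we obtain, almost surely,
$$[\varphi_{W_1}-\varphi_X]_0^t=J\circ U_t-J .$$
Conditioning on $X$ and writing $h(X)=\mathbb E[J\mid X]$ gives
$$\nu t-\varphi_X(t)+\varphi_X(0)=h(U_tX)-h(X).$$
Thus $f(X)=\exp\bigl(2\pi i[\varphi_X(0)+h(X)]\bigr)$ satisfies $f(U_tX)=e^{2\pi i\nu t}f(X)$.

A stationary Gaussian process with $c(\tau)\to0$ is mixing [12]. So $\mathbb E[f(U_tX)\overline{f(X)}]=e^{2\pi i\nu t}$ must converge as $t\to\infty$. This is impossible for $\nu>0$. ∎

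The last step is the mechanism by which bounded count fluctuations force a periodic component in one dimension [13].

*Proof of (ii).* The paths of $V$ are smooth, $c''(0)<0$ and $|c(1)|<1$. The law of $V$ has full support in $C^1$ on compact intervals. Indeed, a compactly supported distribution annihilating $V$ has an entire Fourier transform that vanishes on the uncountable support of $\mu$, so it is zero. Hence the threshold rule has positive rate.

Let $W$ be an independent copy of $X$ and put
$$G(s,t)=X(t)\cos s+W(t)\sin s-\psi_0 .$$
This field is stationary in both variables, and $s=0$ and $s=\theta$ give an $r$-pair. Call $(s,t)$ *exceptional* if $G=\partial_tG=0$ there, or if $G(s,t)=G(s,t-1)=0$. Each condition defines the zeros of a smooth stationary Gaussian field $\mathbb R^2\to\mathbb R^2$ with nondegenerate values. By the Kac–Rice formulas [14], exceptional points have a finite mean density $\rho_0$, and the set $\{G=0\}$ has a finite mean length $\rho_1$ per unit area.

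Follow a spike from $s=0$ along its branch $t(s)$ of $\{G=0\}$. As long as $\{s\}\times[t(s)-1,t(s)]$ contains no exceptional point, all zeros in that interval are simple and its left endpoint is not a zero. By the implicit function theorem, $t(s)$ then remains a spike.

So before $s=\theta$, a missed spike either travels a length exceeding $\delta$ or is stopped by an exceptional point. The branches followed by distinct spikes stay at least 1 apart, so each exceptional point stops at most two of them. Therefore $\nu m\le(2\rho_0+\rho_1/\delta)\,\theta$, and $\theta=O(\sqrt{1-r})$. ∎

***Tuned rules, narrow windows–*** Theorem 1 leaves open what a rule designed for one value of $r$ can achieve. The next bound needs no assumption on the spectrum or the rate.

**Theorem 2.** *If $\delta<a/3$, then for every input, every spike rule and every $0\le r<1$,*
$$m(r)\ge\frac{1-r}{720}.$$

*Proof.* Let $\Gamma=(X,W_1,W_2)$ be a triple of independent inputs and let $U=U_{1/2}$. Form the chains $X_i=e_i\cdot(X,W_1,W_2)$ and $\tilde X_i=e_i\cdot(UX,W_1,W_2)$. They have the same law and both end at $W_1$. Consequently
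$$Q(\Gamma)=[\varphi_X]_0^{1/2}+\sum_{i=1}^NA(\tilde X_{i-1},\tilde X_i)-\sum_{i=1}^NA(X_{i-1},X_i)$$
is an integer with mean $\nu/2\le1/2$. For an independent copy $\Gamma'$, Jensen's inequality gives
$$\mathbb E|Q(\Gamma)-Q(\Gamma')|\ge\mathbb E|Q(\Gamma)-\nu/2|\ge\nu/2. \tag{5}$$

Join $\Gamma$ to $\Gamma'$ by the chain of triples $e_l\cdot(\Gamma,\Gamma',\Gamma'')$, where $\Gamma''$ is a third independent copy. Consider two consecutive triples, renamed $\Gamma$ and $\Gamma^+$. Define the integer circulations
$$B_i=A(X_{i-1},X_i)+A(X_i,X_i^+)-A(X_{i-1}^+,X_i^+)-A(X_{i-1},X_{i-1}^+),$$
and define $\tilde B_i$ in the same way from the second chains. All of them lie in $\{-1,0,1\}$. Telescoping gives
$$Q(\Gamma^+)-Q(\Gamma)=\Delta_{1/2}(X,X^+)+\sum_{i=1}^N(B_i-\tilde B_i). \tag{6}$$

The four inputs in $B_i$ form a square with correlation $r$ along the sides and $r^2$ along the diagonals. Let $S$ be their sum and $W$ a further independent input. Then
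$$Z=\frac{r}{(1+r)^2}\,S+\sqrt{1-\frac{4r^2}{(1+r)^2}}\;W$$
forms an $r$-pair with each corner. If the four sides and the four pairs containing $Z$ are good, Eq. (2) gives $B_i=0$. Hence $\mathbb E|B_i|\le8p=32\nu m$, and the same holds for $\tilde B_i$.

By Eqs. (3) and (6), each step changes $Q$ by at most $(7.5+64N)\nu m\le72N\nu m$ in $L^1$. There are $N$ steps, so Eq. (5) yields $m\ge1/(144N^2)$. By Eq. (4), this is at least $(1-r)/(72\pi^2)$. ∎

***Wide windows–*** For $\delta\ge a/3$, three permitted displacements can carry a spike onto its successor, and Eq. (2) fails. An obstruction survives in higher dimension.

**Theorem 3.** *Let $k\ge1$ and $\delta/a<k/(2k+1)$, and let $\mu$ be supported in $[-\Omega,\Omega]$. There are $C=C(k,\delta/a)$ and $\varepsilon=\varepsilon(k,\delta/a,\Omega a)>0$ such that, for $1-r\le\varepsilon$, every spike rule satisfies*
$$m(r)\ge\frac{(\nu a)^{k-1}}{C}\Bigl(\frac{1-r}{\Omega a}\Bigr)^k .$$

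We will place inputs on a $2k$-dimensional lattice, with small time shifts between neighbors that do not cancel around a square. Their phases define a one-form $\alpha$. The form $(d\alpha)^k$ vanishes wherever spikes are matched, while its mean is determined by the firing rate up to an error controlled by the missed spikes.

Fix $\beta$ with $\delta<\beta<k/(2k+1)$. Choose a smooth 1-periodic function $\chi$ with $|\chi|\le1$ and $\chi(y)=y$ for $|y|\le\beta$. Put $n(y)=y-\chi(y)$, which is the integer nearest to $y$ whenever $\|y\|\le\beta$. Unless noted otherwise, constants in this section depend only on $k$ and $\delta$.

**Lemma 2.** *Let $g(t)$ be a $C^1$ process, jointly stationary with the input $X$, with $g$ and $\dot g$ bounded. Then*
$$\bigl|\mathbb E[(\dot\varphi_X-\nu)\,g]\bigr|\le CN\bigl(p\,\|g\|_\infty+\mathbb E|\dot g|\bigr).$$

*Proof.* Take a chain with $W_1,W_2$ independent of $(X,g)$. Put $D_i=\varphi_{X_i}-\varphi_{X_{i-1}}$ and $J=\sum_i\chi(D_i)$. Then $|J|\le N$ and
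$$\dot\varphi_{W_1}-\dot\varphi_X=\dot J+\sum_in'(D_i)\dot D_i .$$
Each term of the last sum is bounded, and is nonzero with probability at most $p$. Multiply by $g$ and take expectations. Independence gives $\mathbb E[\dot\varphi_{W_1}g]=\nu\,\mathbb Eg$, and stationarity gives $\mathbb E[\dot Jg]=-\mathbb E[J\dot g]$. ∎

The next lemma is a pointwise counterpart of a known fact: below scale $k/(2k+1)$, the $k$th power of the Euler class is torsion in the equivariant cohomology of the circle's Vietoris–Rips thickening [15].

**Lemma 3.** *Let finitely many reals $y_u$ satisfy $\|y_v-y_u\|\le\beta$, and let $\xi_u$ be covectors with $\sum_u\xi_u=0$. Then the two-form $w=\sum_{u,v}n(y_v-y_u)\,\xi_u\wedge\xi_v$ satisfies $w^k=0$.*

*Proof.* On the circle $\mathbb R/\mathbb Z$, color the points $y_u$ black and the points $y_u+\frac12$ white. Points of opposite color are at least $\frac12-\beta>\frac1{4k+2}$ apart. If the black points form $M$ maximal runs, there are $2M$ changes of color around the circle. Hence $M\le2k$.

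Adding integers to the $y_u$ does not change $w$, because $\sum_u\xi_u=0$. We may therefore assume that each run lies in a real interval whose image on the circle contains no white point. Moving $y_u$ within this interval never makes $y_v-y_u$ a half-integer. So $n(y_v-y_u)$ depends only on the runs containing $u$ and $v$.

Thus $w$ is a two-form in the $M$ covectors obtained by summing $\xi_u$ over each run. These sum to zero, so they span a space of dimension at most $2k-1$. ∎

*Proof of Theorem 3.* Put
$$b=\frac{1-r}{k\,9^k\,\Omega}.$$
By Eq. (4) we can choose $\varepsilon$ so that $bN\le1$ and $kb<\beta-\delta$.

*Step 1: the inputs.* For $u,v\in\mathbb R^{2k}$ let $[u,v]=\sum_{i=1}^k(u_{2i-1}v_{2i}-u_{2i}v_{2i-1})$. Call $u,v\in\mathbb Z^{2k}$ neighbors if $|u-v|_\infty=1$. The coherent state kernel
$$K^0_\omega(u,v)=\exp\Bigl(-\frac{|\omega|b}{4}|u-v|^2+\frac{i\omega b}{2}[u,v]\Bigr)$$
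is positive semidefinite. To see this for $\omega\ge0$, identify $\mathbb R^{2k}$ with $\mathbb C^k$. The kernel is then $e^{\omega b\,\bar u\cdot v/2}$ multiplied by $e^{-\omega b|u|^2/4}e^{-\omega b|v|^2/4}$. For $\omega<0$ take complex conjugates.

Define a Hermitian matrix $M_\omega$ with diagonal entries $1-r$, with entries
$$M_\omega(u,v)=r\bigl(1-e^{-|\omega|b|u-v|^2/4}\bigr)e^{i\omega b[u,v]/2}$$
for neighbors, and with zeros elsewhere. For $|\omega|\le\Omega$, a row has fewer than $9^k$ nonzero off-diagonal entries, each of modulus at most $\Omega bk/2$. So $M_\omega$ is diagonally dominant, hence positive semidefinite.

It follows that $K_\omega=rK^0_\omega+M_\omega$ is positive semidefinite. It has unit diagonal and satisfies $K_{-\omega}=\overline{K_\omega}$. There are therefore jointly stationary real Gaussian inputs $X_u$, $u\in\mathbb Z^{2k}$, with
$$\mathbb E\,X_u(t)X_v(t+s)=\int e^{i\omega s}K_\omega(u,v)\,d\mu(\omega).$$
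For neighbors this equals $r\,c(s+\frac b2[u,v])$. Hence
$$(X_u,\;U_{b[v,u]/2}X_v)\ \text{ is an }r\text{-pair.} \tag{7}$$

*Step 2: the form.* Take a smooth nonnegative partition of unity $\lambda_u(x)=\lambda(x-u)$ on $\mathbb R^{2k}$, where $\lambda$ has compact support in $(-1,1)^{2k}$. Call $u$ *active* at $x$ if $|x-u|_\infty<1$. At most $4^k$ vertices are active, and any two of them are neighbors.

On $\mathbb R^{2k}\times\mathbb R$ define
$$\sigma=\sum_{i=1}^kdx_{2i-1}\wedge dx_{2i},\qquad \vartheta=dt+\tfrac b2[x,dx],\qquad\text{so that } d\vartheta=b\sigma .$$
Put $t_u=t+\frac b2[u,x]$ and $y_u(x,t)=\varphi_{X_u}(t_u)$, and set
$$\alpha=\sum_u\lambda_u\,dy_u+\sum_{u,v}\chi(y_v-y_u)\,\lambda_u\,d\lambda_v . \tag{8}$$
Since $\sum_u\lambda_u=1$, we also have
$$\alpha=d\Bigl(\sum_u\lambda_uy_u\Bigr)-\sum_{u,v}n(y_v-y_u)\,\lambda_u\,d\lambda_v . \tag{9}$$

We express all forms in the basis $\vartheta,dx_1,\dots,dx_{2k}$. Because $dt_u=\vartheta+\frac b2[u-x,dx]$, Eq. (8) shows that the coefficients of $\alpha$ and $d\alpha$ are bounded by a constant, as are their $t$-derivatives. These coefficients depend on the phases only modulo 1. For fixed $x$ they are therefore stationary in $t$, jointly with the inputs.

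Call $(x,t)$ *regular* if $\|y_v-y_u\|<\beta$ for all active $u,v$. For active vertices,
$$\bigl|t_v-t_u-\tfrac b2[v,u]\bigr|=\tfrac b2\bigl|[v-u,x-u]\bigr|\le kb<\beta-\delta .$$
By Eq. (7), Lemma 1 and $0\le\dot\varphi\le1$, a given point is irregular with probability at most $16^kp$.

Near a regular point, the integers $n(y_v-y_u)$ are constant for active $u,v$, and the other $\lambda_u$ vanish. There Eq. (9) gives
$$d\alpha=-\sum_{u,v}n(y_v-y_u)\,d\lambda_u\wedge d\lambda_v . \tag{10}$$
So at regular points $d\alpha$ has no $\vartheta$ component, has zero $t$-derivative, and satisfies $(d\alpha)^k=0$ by Lemma 3.

*Step 3: averaging.* Let $\mathrm{vol}=\vartheta\wedge dx_1\wedge\dots\wedge dx_{2k}$. For a form $f\,\mathrm{vol}$ that is stationary in $t$, let $\langle f\,\mathrm{vol}\rangle$ be the average of $\mathbb Ef$ over $x\in[-R,R]^{2k}$. Define
$$I_j=\langle\vartheta\wedge(d\alpha)^j\wedge\sigma^{k-j}\rangle,\qquad0\le j\le k .$$
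Then $I_0=k!$, and Step 2 gives
$$|I_k|\le Cp. \tag{11}$$

For $1\le j\le k$ consider the $2k$-form $\zeta=\vartheta\wedge\alpha\wedge(d\alpha)^{j-1}\wedge\sigma^{k-j}$. By stationarity, $\mathbb E\zeta=\vartheta\wedge\zeta_1$, where $\zeta_1$ is a bounded smooth $(2k-1)$-form in the variables $x$ alone. Since $\sigma\wedge\zeta_1=0$ for reasons of degree, $\mathbb E\,d\zeta=-\vartheta\wedge d\zeta_1$. Stokes' theorem on the cube gives $\langle d\zeta\rangle=O(1/R)$. Expanding $d\zeta$, we obtain
$$I_j=b\,\langle\alpha\wedge\gamma\rangle+O(1/R),\qquad\gamma=(d\alpha)^{j-1}\wedge\sigma^{k-j+1}. \tag{12}$$

Define $g$ by $\vartheta\wedge\gamma=g\,\mathrm{vol}$, so that $\langle g\,\mathrm{vol}\rangle=I_{j-1}$. Both $g$ and $\partial_tg$ are bounded. By Eq. (10), $\partial_tg=0$ at regular points, so $\mathbb E|\partial_tg|\le Cp$.

At regular points $\gamma$ has no $\vartheta$ component. Only the $\vartheta$ component of $\alpha$ then contributes to $\alpha\wedge\gamma$, and
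$$\alpha\wedge\gamma=\Bigl(\sum_u\lambda_u\,\dot\varphi_{X_u}(t_u)\Bigr)g\,\mathrm{vol}.$$
Irregular points change the average by $O(p)$. For each fixed $x$ and each active $u$, apply Lemma 2 to $g(x,\cdot)$ and the input $U_{b[u,x]/2}X_u$. This yields
$$\langle\alpha\wedge\gamma\rangle=\nu I_{j-1}+O(Np).$$
Since $bN\le1$, Eq. (12) becomes
$$I_j=b\nu\,I_{j-1}+O(p)+O(1/R).$$
Iterate this relation, using $b\nu\le1$. Comparing with Eq. (11) and letting $R\to\infty$ gives
$$k!\,(b\nu)^k\le Cp=4C\nu\,m(r),$$
which is the theorem. ∎

***Neurons that attain the bounds–*** The matching rules fire at the highest peak of a nearly periodic potential built from $k$ odd harmonics.

**Theorem 4.** *Let $k\ge1$ and $(k-1)/(2k-1)<\delta/a<1/2$. Suppose $\mu$ gives positive mass to every open subinterval of some interval $(0,\Omega_0)$. There is $C=C(k,\delta/a,\Omega_0a)$ such that for each $r$ some spike rule has $\nu\ge1/(2a)$ and*
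$$m(r)\le C(1-r)^k .$$

*Proof.* Choose $T_0\in(1,2)$ with $\delta/T_0>(k-1)/(2k-1)$. Choose an integer $q\ge1$ with $\omega_1=2\pi/(qT_0)<\Omega_0$. For $z\in\mathbb C^k$ put
$$F(z)=\sum_{j=1}^k|z_j|\cos\bigl((2j-1)\,q\arg z_j\bigr),\qquad f_z(y)=F(e^{2\pi iy/q}z).$$
The function $F$ is continuous and positively homogeneous. For $z\ne0$, $f_z$ is a nonzero trigonometric polynomial of period 1 and degree at most $2k-1$, with $f_z(y+\frac12)=-f_z(y)$.

*Step 1: the highest peak cannot jump far.* Let $M=\max f_z=\max|f_z|$. The Bernstein–Szegő inequality [16] states that
$$f_z'^{\,2}\le\bigl(2\pi(2k-1)\bigr)^2(M^2-f_z^2).$$
Passing from $M$ to $-M$ therefore takes a distance of at least $1/(4k-2)$. If $y$ and $y'$ are both maximizers, then $y'+\frac12$ is a minimizer, and so
$$\|y-y'\|\le\frac12-\frac1{4k-2}=\frac{k-1}{2k-1}<\frac\delta{T_0}.$$
This is the threshold for edges of the Barvinok–Novik orbitope [10,11]. By homogeneity and compactness of the unit sphere, there is $\eta\in(0,1)$ with the following property. If $|z-z'|\le\eta|z|$ and $z\neq0$, then every maximizer of $f_z$ is at distance less than $\delta/T_0$ modulo 1 from every maximizer of $f_{z'}$.

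If $z$ is a standard complex Gaussian vector, the maximizer $y(z)$ modulo 1 is almost surely unique. Indeed, the Fourier coefficients of $f_z$ then have a density. The maximum is a convex function of these coefficients, hence differentiable almost everywhere, and its gradient determines the maximizer. By rotation invariance, $y(z)$ is uniformly distributed.

*Step 2: the rule.* For large $L$, choose $k$ disjoint open intervals in $(0,\Omega_0)$ within distance $1/L$ of $\omega_1$. Filter the input with $k$ Schwartz kernels, each passing frequencies in just one of these intervals. Normalize the complex outputs so that $\mathbb E|Z_j(t)|^2=1$, and put $\Psi(t)=F(Z(t))$.

The neuron fires at $t$ if
$$\Psi(t)>\Psi(s)\ \text{ for }t-1\le s<t\qquad\text{and}\qquad\Psi(t)\ge\Psi(s)\ \text{ for }t<s\le t+1 .$$
Two spikes within distance 1 would contradict these inequalities, so the rule is refractory.

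*Step 3: the limit $L\to\infty$.* For an $r$-pair, the two vectors $Z(0)$ have the joint law of
$$z\quad\text{and}\quad z'=rz+\sqrt{1-r^2}\,w,$$
where $z,w\in\mathbb C^k$ are independent standard complex Gaussian vectors. The derivative of $e^{-i\omega_1t}Z_j(t)$ has mean square at most $L^{-2}$. Hence the two potentials converge jointly in law, uniformly on compact intervals, to $f_z(t/T_0)$ and $f_{z'}(t/T_0)$.

Under such convergence the spikes approach the lattices $T_0(y(z)+\mathbb Z)$ and $T_0(y(z')+\mathbb Z)$, with one spike per lattice point. To check this, note that a lattice point is the unique maximum of the limit within a distance slightly larger than 1, because $T_0>1$. The earliest nearby maximizer of $\Psi$ is then a spike. A time bounded away from the lattice has a lattice point within $T_0/2<1$ at which $\Psi$ is eventually larger, so it is not a spike.

Spike counts in $[0,T_0]$ are bounded, so their means converge. We obtain $\nu\to1/T_0>1/2$ and
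$$\limsup_{L\to\infty}m(r)\le\mathbb P\bigl(\|y(z)-y(z')\|\ge\delta/T_0\bigr)\le\mathbb P\bigl(|z-z'|>\eta|z|\bigr).$$
For $1-r\le\eta/2$, the last event implies $|z|^2\le8(1-r)|w|^2/\eta^2$. Since $\mathbb P(|z|^2\le s)\le s^k/k!$, its probability is at most $C(1-r)^k$. Taking $L$ large enough proves the claim, with $C$ doubled. For $1-r>\eta/2$, it suffices to use $m\le1$ and enlarge $C$. ∎

Truncating the kernels sufficiently far out preserves the convergence in Step 3. A common delay then makes these rules causal without changing $m$. Combining Theorems 2–4 gives the optimal order.

**Corollary.** *Let $m_*(r)$ be the infimum of $m(r)$ over all spike rules with refractory period $a$ and rate at least $1/(2a)$. Suppose the input has a spectral density that is positive near zero frequency. As $r\to1$:*

*(i) If $0<\delta<a/3$, then $m_*(r)=\Theta(1-r)$.*

*(ii) If the input is also band-limited, then for every $k\ge1$,*
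$$m_*(r)=\Theta\bigl((1-r)^k\bigr)\qquad\text{for}\qquad\frac{k-1}{2k-1}<\frac\delta a<\frac k{2k+1}.$$

***Discussion–*** We have determined how quickly the synchrony peak of [2] can acquire its full area. For smooth inputs with decaying correlations and windows below a third of the refractory period, threshold crossing with a dead time has the best exponent of any fixed rule. In the same windows, tuning the rule to $r$ can double the exponent and can do no more. For the band-limited inputs of the Corollary, widening the window leaves the optimal exponent unchanged until $\delta/a$ passes one of the ratios $k/(2k+1)$, where it rises by one.

The rules of Theorem 4 fire almost periodically and have long memory. They establish sharpness and are not proposed as models of cortical cells.

Several cases remain open. At $\delta/a=k/(2k+1)$ our bounds give only the exponents $k$ and $k+1$. For $k\ge2$ the lower bound uses a band limit, so it does not cover $c(\tau)=1/\cosh(\tau/\tau_s)$, although Theorems 1, 2 and 4 do. We also do not know whether a fixed rule can achieve $m=o(\sqrt{1-r})$ while keeping the integral of Theorem 1 divergent, or whether it can exceed the exponent $1/2$ when $\delta>a/3$.

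---

[1] Z. F. Mainen and T. J. Sejnowski, Science **268**, 1503 (1995).

[2] T. Tchumatchenko, A. Malyshev, T. Geisel, M. Volgushev and F. Wolf, *Correlations and synchrony in threshold neuron models*, arXiv:0810.2901.

[3] Y. Burak, S. Lewallen and H. Sompolinsky, *Stimulus-dependent correlations in threshold-crossing spiking neurons*, arXiv:0902.2037.

[4] T. Deniz and S. Rotter, *Joint statistics of strongly correlated neurons via dimensional reduction*, arXiv:1609.00900.

[5] S. Rawat, F. Morone, D. J. Heeger and S. Martiniani, *Exact variance and Fano factor for arbitrary level crossings in stationary Gaussian processes*, arXiv:2605.25278.

[6] G. Kindler, N. Kirshner and R. O'Donnell, *Gaussian noise sensitivity and Fourier tails*, Israel J. Math. **225**, 71 (2018).

[7] M. Gromov, *Singularities, expanders and topology of maps, Part 2*, Geom. Funct. Anal. **20**, 416 (2010).

[8] M. Adamaszek and H. Adams, *The Vietoris–Rips complexes of a circle*, arXiv:1503.03669.

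[9] H. Adams, J. Bush and F. Frick, *Metric thickenings, Borsuk–Ulam theorems, and orbitopes*, Mathematika **66**, 79 (2020).

[10] A. Barvinok and I. Novik, *A centrally symmetric version of the cyclic polytope*, Discrete Comput. Geom. **39**, 76 (2008).

[11] C. Vinzant, *Edges of the Barvinok–Novik orbitope*, arXiv:1003.4528.

[12] I. P. Cornfeld, S. V. Fomin and Ya. G. Sinai, *Ergodic Theory* (Springer, 1982), Chap. 14.

[13] M. Aizenman, S. Goldstein and J. L. Lebowitz, *Bounded fluctuations and translation symmetry breaking in one-dimensional particle systems*, J. Stat. Phys. **103**, 601 (2001).

[14] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields* (Wiley, 2009), Chap. 6.

[15] H. Adams, E. Lagoda, M. Moy, N. Sadovek and A. De Saha, *Persistent equivariant cohomology*, arXiv:2408.17331.

[16] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities* (Springer, 1995), Sec. 5.1.
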